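# Curves of Small Total Curvature in the Domain of a Maximal Monotone Mapping on a Hilbert Space

Claude

*Autonomous unpublished manuscript*

We prove that, in a Hilbert space, any two points of the domain of a maximal monotone mapping are joined inside the domain by curves of arbitrarily small total curvature. The underlying estimate is obtained with its best constant. It also holds in Banach spaces for subdifferentials of convex functions with boundedly compact sublevel sets. Corners cannot always be avoided: on every infinite dimensional separable Banach space, some subdifferential has a dense domain which contains no nonconstant $C^1$ curve.

*Keywords:* Maximal monotonicity, almost convex sets, total curvature, Brøndsted–Rockafellar theorem

## 1. Introduction and notation

Given a maximal monotone mapping $\Gamma$ and two points $a_0,a_1$ of its domain, consider the problem

$$\text{Find a curve } u \text{ from } a_0 \text{ to } a_1 \text{ such that } \Gamma(u(t))\neq\emptyset\quad\forall\,t\in[0,1]. \tag{P}$$

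In $\mathbb R^n$ the domain contains the relative interior of its convex hull [10]. Hence the segment solves (P) as soon as one of its ends lies in this relative interior. Crouzeix and Ocaña Anaya [5] regard this as a continuity property of the domain and use it to characterize maximality. They express it through the almost convexity of Himmelberg [7]: finitely many points of the set can always be moved slightly so that their convex hull lies in the set. This notion makes sense in any dimension, although, as they point out, its finite dimensional characterizations break down. We therefore ask how straight, and how smooth, a solution of (P) can be in a Hilbert space.

The answer is that the velocity of the curve can have arbitrarily small total variation, but cannot always be continuous. More precisely, let $a_0^*\in\Gamma(a_0)$, $a_1^*\in\Gamma(a_1)$ and $r>0$. We construct a solution of (P) such that

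$$\operatorname{dist}\big((1-t)a_0^*+ta_1^*,\,\Gamma(u(t))\big)\le r\quad\forall\,t,\qquad \operatorname{Var}(u')\le\frac{\langle a_1^*-a_0^*,a_1-a_0\rangle}{r}.$$

The earlier results known to us give either continuous or Lipschitz curves in the domain, or $W^{2,2}$ curves which belong to it for almost every $t$. They are discussed at the end of Section 4.

Section 2 collects the definitions and Section 3 solves a discrete problem. Section 4 contains the main theorem and two companions. The first gives, in Hilbert spaces, $C^{1,1}$ curves lying in the domain for almost every $t$. The second treats subdifferentials on Banach spaces under a compactness assumption. Section 5 shows that the constant is the best one, that $C^1$ solutions of (P) need not exist, and that $C^{1,1}$ cannot be replaced by $C^{2,\alpha}$. In particular, the almost convexity theorem [5, Theorem 4.4] fails in infinite dimension. Section 6 gives an application to approximate solutions.

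We use the following notation. $X$ is a real Banach space with dual $X^*$, and $H$ is a real Hilbert space identified with its dual. A mapping $\Gamma:X\rightrightarrows X^*$ with graph $G$ is *monotone* if $\langle x^*-y^*,x-y\rangle\ge0$ for all $(x,x^*),(y,y^*)\in G$. It is *maximal monotone* if, moreover, no larger graph is monotone. Its domain is $\operatorname{dom}(\Gamma)=\{x:\Gamma(x)\ne\emptyset\}$. The distance to the empty set is $+\infty$.

Two classical theorems are used freely. The subdifferential of a proper lower semicontinuous convex function on $X$ is maximal monotone [15]. If $\Gamma$ is maximal monotone on $H$ and $\lambda>0$, then $(I+\lambda\Gamma)^{-1}$ is defined on the whole of $H$ and is nonexpansive (Minty's theorem [11]).

## 2. Bending of curves: definitions

A *curve* is a continuous map $u:[0,1]\to X$. We call *bending* of $u$ the quantity

$$K(u)=\sup\sum_{i=1}^{k-1}\left\|\frac{u(s_{i+1})-u(s_i)}{s_{i+1}-s_i}-\frac{u(s_i)-u(s_{i-1})}{s_i-s_{i-1}}\right\|,$$

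where the supremum runs over the partitions $0=s_0<\dots<s_k=1$. It is called the convexity of $u$ in [18]. Clearly $K$ is lower semicontinuous for pointwise convergence.

It is known [18] that $K(u)<\infty$ if and only if the right derivative $u'_+$ exists on $[0,1)$ and has bounded variation, and that $K(u)$ is then this variation. In this case:

- $u$ is Lipschitz and is the integral of $u'_+$.
- The two one-sided derivatives exist on $(0,1)$. They differ at no more than countably many points, the *corners* of $u$.
- $u$ is of class $C^1$ on every open interval without corners.
- If $u$ is piecewise affine, $K(u)$ is the sum of the norms of the jumps of $u'$.

In Sections 2 to 4 we fix two points $(a_0,a_0^*)$ and $(a_1,a_1^*)$ in the graph of a monotone mapping $\Gamma$, and we put

$$v=a_1-a_0,\quad v^*=a_1^*-a_0^*,\quad a_t=a_0+tv,\quad a_t^*=a_0^*+tv^*,\quad E=\langle v^*,v\rangle\ge0.$$

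Let $u$ be a curve from $a_0$ to $a_1$ with finite bending. Then

$$\|u(t)-a_t\|\le t(1-t)K(u),\qquad\|u'_+(t)-v\|\le K(u). \tag{1}$$

The first inequality comes from the partition $\{0,t,1\}$. The second holds because $v$ is the mean value of $u'_+$.

Assume that $X=H$ and $K(u)<\|v\|$. Then $\langle u'_+,v\rangle>0$, so that $u$ is injective. The velocities lie in a ball at distance $\|v\|-K(u)$ from the origin. Hence the *total curvature* of $u$, which is the total angle through which its tangent turns, is at most

$$\frac{K(u)}{\|v\|-K(u)}. \tag{2}$$

With any curve $u$ we associate the function

$$d_u(t)=\operatorname{dist}\big(a_t^*,\Gamma(u(t))\big).$$

It is finite exactly when $u(t)\in\operatorname{dom}(\Gamma)$. The following standard fact shows that it is lower semicontinuous when $\Gamma$ is maximal.

**Lemma 2.1.** *If $\Gamma$ is maximal monotone, the function $(x,y^*)\mapsto\operatorname{dist}(y^*,\Gamma(x))$ is lower semicontinuous for the norm topologies. The distance is attained when it is finite.*

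**Proof.** Let $x_k\to x$, $y_k^*\to y^*$ and $x_k^*\in\Gamma(x_k)$ with $\|x_k^*-y_k^*\|\to\ell<\infty$. The bounded sequence $\{x_k^*\}$ has a weak$^*$ cluster point $x^*$, and $\|x^*-y^*\|\le\ell$. For $(b,b^*)\in G$, the inequalities $\langle x_k^*-b^*,x_k-b\rangle\ge0$ give $\langle x^*-b^*,x-b\rangle\ge0$. By maximality, $x^*\in\Gamma(x)$. Both claims follow. $\square$

## 3. Loaded polygons

Let $N\ge2$ and $t_i=i/N$. A *polygon of order $N$* is a curve $w$ which is affine on each $[t_i,t_{i+1}]$ and satisfies $w(0)=w(1)=0$. It represents the deviation of the curve $u(t)=a_t+w(t)$ from the segment. We write $w_i=w(t_i)$, we denote by $w_i'$ the slope on $[t_i,t_{i+1}]$, and we put $j_i=w_i'-w_{i-1}'$ for $0<i<N$. Thus $K(u)=\sum\|j_i\|$.

We look for polygons $w$ and vectors $z_i$ such that

$$a^*_{t_i}+z_i\in\Gamma(a_{t_i}+w_i),\qquad 0<i<N. \tag{3}$$

With the convention $z_0=z_N=0$, this relation also holds for $i=0$ and $i=N$.

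**Lemma 3.1.** *If $\Gamma:X\rightrightarrows X^*$ is monotone and (3) holds, then $\sum_{i=1}^{N-1}\langle z_i,j_i\rangle\le E$.*

**Proof.** Write the monotonicity inequality for consecutive nodes, multiply by $N$ and add. Since $\sum w_i'=0$ and $\sum(z_{i+1}-z_i)=0$,

$$0\le\sum_{i=0}^{N-1}\Big\langle\frac{v^*}{N}+z_{i+1}-z_i,\;v+w_i'\Big\rangle=E+\sum_{i=0}^{N-1}\langle z_{i+1}-z_i,w_i'\rangle=E-\sum_{i=1}^{N-1}\langle z_i,j_i\rangle.\qquad\square$$

This inequality controls the bending when $j_i$ points in the direction of $z_i$. In the rest of the section, $\Gamma$ is maximal monotone on $H$. We say that $(w,z)$ is a *loaded polygon with weights* $\nu_1,\dots,\nu_{N-1}>0$ if (3) holds and $j_i=\nu_iz_i$ for $0<i<N$. Lemma 3.1 then reads

$$\sum_i\nu_i\|z_i\|^2\le E. \tag{4}$$

We first show that the weights can be made to depend on the solution in a prescribed way.

**Lemma 3.2.** *Let $\theta:[0,\infty)\to(0,\infty)$ be continuous, with $s^2\theta(s)\to\infty$ as $s\to\infty$. For every $N\ge2$ there is a loaded polygon of order $N$ whose weights satisfy $\nu_i=\theta(\|z_i\|)/N$.*

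**Proof.** i) Let the weights $\nu$ be given. Identify a polygon with $(w_i)\in H^{N-1}$ and put $(Lw)_i=-j_i$. The operator $L$ is bounded and self-adjoint, and

$$\langle Lw,w\rangle=\int_0^1\|w'\|^2\,dt\ge\frac1N\sum_i\|w_i\|^2.$$

The mapping $B(w)=\prod_i\nu_i\big(\Gamma(a_{t_i}+w_i)-a^*_{t_i}\big)$ is maximal monotone on $H^{N-1}$. Loaded polygons correspond to the solutions of $0\in Lw+B(w)$, that is, to the fixed points of $(I+\lambda B)^{-1}(I-\lambda L)$. For $\lambda=1/\|L\|$ this map is a strict contraction, by Minty's theorem. So there is exactly one loaded polygon $(w(\nu),z(\nu))$ with weights $\nu$.

ii) Let $(w,z)$ and $(\tilde w,\tilde z)$ correspond to $\nu$ and $\tilde\nu$. Since $\langle z_i-\tilde z_i,w_i-\tilde w_i\rangle\ge0$,

$$\frac1N\sum_i\|w_i-\tilde w_i\|^2\le-\sum_i\langle\nu_iz_i-\tilde\nu_i\tilde z_i,w_i-\tilde w_i\rangle\le\sum_i|\nu_i-\tilde\nu_i|\,\|z_i\|\,\|w_i-\tilde w_i\|.$$

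Hence $\tilde w\to w$ when $\tilde\nu\to\nu$, and $\tilde z_i=-(L\tilde w)_i/\tilde\nu_i\to z_i$. Thus $z(\nu)$ depends continuously on $\nu$.

iii) Choose $S>0$ with $S^2\theta(S)>NE$. The set $J=\theta([0,S])/N$ is a compact interval of $(0,\infty)$. By Brouwer's theorem, the map

$$\nu\mapsto\Big(\tfrac1N\,\theta\big(\min\{\|z_i(\nu)\|,S\}\big)\Big)_{0<i<N}$$

has a fixed point in $J^{N-1}$. At this point, $\|z_i\|\ge S$ would imply $\nu_i\|z_i\|^2>E$, which contradicts (4). Therefore $\nu_i=\theta(\|z_i\|)/N$ for all $i$. $\square$

To let $N$ tend to infinity we need strong convergence, because the graph of $\Gamma$ need not be weakly closed. The next lemma obtains it without any compactness assumption on $\Gamma$. The weights are scalar measures on $[0,1]$, and monotonicity transfers their compactness to the polygons.

**Lemma 3.3.** *Consider a sequence of loaded polygons, of arbitrary orders, whose weights satisfy $\sum_i\nu_i\le\mu$ for a fixed $\mu$. Then a subsequence of the polygons converges uniformly on $[0,1]$ for the norm of $H$.*

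**Proof.** i) We parametrize the nodes of a loaded polygon by the cumulated weight. Cut $[0,\mu]$ into consecutive intervals $I_0,I_1,\dots,I_{N-1}$ of lengths $\mu-\sum\nu_i,\ \nu_1,\dots,\nu_{N-1}$. On $I_i$ put $\tau=t_i$ and $\zeta=z_i$. The function $\tau:[0,\mu]\to[0,1]$ is nondecreasing and, by (3) and (4),

$$a^*_\tau+\zeta\in\Gamma(a_\tau+w(\tau))\ \text{ on }[0,\mu],\qquad\int_0^\mu\|\zeta\|^2\le E. \tag{5}$$

For every Lipschitz curve $y$ with $y(0)=y(1)=0$, a summation by parts gives

$$\int_0^1\langle w',y'\rangle=-\sum_i\langle j_i,y(t_i)\rangle=-\int_0^\mu\langle\zeta,y(\tau)\rangle. \tag{6}$$

By (1), $\|w'\|\le\sum\|j_i\|=\int_0^\mu\|\zeta\|\le\Lambda$, where $\Lambda=\sqrt{\mu E}$.

ii) Take two members of the sequence, with data $(w,\tau,\zeta)$ and $(\tilde w,\tilde\tau,\tilde\zeta)$. Put

$$y=w-\tilde w,\qquad\delta=\tau-\tilde\tau,\qquad b=w(\tau)-\tilde w(\tilde\tau).$$

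Both $y(\tau)$ and $y(\tilde\tau)$ are within $\Lambda|\delta|$ of $b$. Subtracting the two identities (6), we get

$$\int_0^1\|y'\|^2\le\int_0^\mu\Big[-\langle\zeta-\tilde\zeta,b\rangle+\Lambda|\delta|\big(\|\zeta\|+\|\tilde\zeta\|\big)\Big].$$

By (5) and monotonicity, $\langle\delta v^*+\zeta-\tilde\zeta,\ \delta v+b\rangle\ge0$ on $[0,\mu]$. Since $|\delta|\le1$ and $\|b\|\le2\Lambda$, this gives

$$-\langle\zeta-\tilde\zeta,b\rangle\le|\delta|\Big(E+2\Lambda\|v^*\|+\|v\|\big(\|\zeta\|+\|\tilde\zeta\|\big)\Big).$$

The Cauchy–Schwarz inequality and (5) now yield

$$\sup_t\|w(t)-\tilde w(t)\|^2\le\int_0^1\|y'\|^2\le C\,\|\tau-\tilde\tau\|_{L^2(0,\mu)}, \tag{7}$$

where $C$ depends only on $\mu$, $v$ and $v^*$.

iii) By Helly's selection theorem, a subsequence of the functions $\tau$ converges pointwise, hence in $L^2(0,\mu)$. By (7), the corresponding polygons form a Cauchy sequence for the uniform norm. $\square$

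Suppose finally that (3) holds along a sequence of orders $N\to\infty$, with vectors $z_i^N$, and that the curves $u_N(t)=a_t+w^N(t)$ converge uniformly to $u$. Lemma 2.1, applied at the nodes $\lfloor Nt\rfloor/N$, and the lower semicontinuity of $K$ give

$$d_u(t)\le\liminf_N\|z^N_{\lfloor Nt\rfloor}\|\quad\forall\,t\in[0,1],\qquad K(u)\le\liminf_NK(u_N). \tag{8}$$

This last remark is valid for maximal monotone mappings on any Banach space.

## 4. Curvature of the domains of monotone mappings

We obtain the main theorem by choosing weights which are negligible where $\|z_i\|\le r$ and grow very quickly beyond this threshold.

**Theorem 4.1 (Curvature of the domain).** *Let $\Gamma$ be maximal monotone on a Hilbert space, let $a_0^*\in\Gamma(a_0)$, $a_1^*\in\Gamma(a_1)$, and let $r>0$. There is a curve $u$ from $a_0$ to $a_1$ such that*

$$d_u(t)\le r\quad\text{for every }t\in[0,1],\qquad K(u)\le\frac{\langle a_1^*-a_0^*,a_1-a_0\rangle}{r}. \tag{9}$$

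**Proof.** For each $N$, apply Lemma 3.2 with

$$\theta(s)=\frac1N+N^2\max\{s-r,0\}.$$

If $\|z_i\|\le r$, then $\nu_i=1/N^2$. These indices contribute at most $1/N$ to $\sum\nu_i$ and at most $r/N$ to $\sum\nu_i\|z_i\|$. By (4), the other indices contribute at most $E/r^2$ and $E/r$ respectively. Hence

$$\sum_i\nu_i\le1+\frac E{r^2},\qquad K(u_N)=\sum_i\nu_i\|z_i\|\le\frac rN+\frac Er.$$

Moreover, if $\|z_i\|>r$, then $N(\|z_i\|-r)r^2\le\nu_i\|z_i\|^2\le E$. So, for all $i$,

$$\|z_i\|\le r+\frac{E}{Nr^2}.$$

By Lemma 3.3, a subsequence of the curves $u_N$ converges uniformly. Its limit satisfies (9) because of (8). $\square$

**Corollary 4.2.** *Let $\Gamma$ be maximal monotone on a Hilbert space and let $\varepsilon>0$. Any two distinct points of $\operatorname{dom}(\Gamma)$ are the ends of an arc contained in $\operatorname{dom}(\Gamma)$ whose total curvature is less than $\varepsilon$. The same holds for the range of $\Gamma$.*

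**Proof.** Take $r$ large in Theorem 4.1 and use (2). For the range, consider $\Gamma^{-1}$. $\square$

Other choices of $\theta$ give smoother curves, at the price of a null set of values of $t$.

**Theorem 4.3.** *Let $\Gamma$ be maximal monotone on a Hilbert space $H$, let $1\le q<\infty$ and $1/p+1/q=1$. Let $r,\kappa>0$ satisfy $r\kappa>E$. There is a curve $u\in W^{2,p}(0,1;H)$ from $a_0$ to $a_1$ such that*

$$\|d_u\|_{L^q}\le r,\qquad\|u''\|_{L^p}\le\kappa.$$

*In particular, for every $\kappa>0$, some $C^{1,1}$ curve from $a_0$ to $a_1$ satisfies $\|u''(t)\|\le\kappa$ and $u(t)\in\operatorname{dom}(\Gamma)$ for almost every $t$.*

**Proof.** Put $\lambda=\kappa r^{1-q}$. Then $E/\lambda<r^q$, and we define $\eta>0$ by $\eta^q=r^q-E/\lambda$. Apply Lemma 3.2 with $\theta(s)=\lambda\max\{s,\eta\}^{q-2}$ and write $m_i=\max\{\|z_i\|,\eta\}$. By (4),

$$\frac1N\sum_{i=1}^{N-1}m_i^q\le\eta^q+\frac E\lambda=r^q,\qquad\sum_i\nu_i=\frac\lambda N\sum_im_i^{q-2}\le\frac{\lambda r^q}{\eta^2}.$$

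By Lemma 3.3, a subsequence of the curves $u_N$ converges uniformly to some $u$. Fatou's lemma and (8) give $\|d_u\|_{L^q}\le r$.

Let $g_N$ be equal to $Nj_i$ on $[t_i,t_{i+1})$ for $0<i<N$, and to $0$ on $[0,t_1)$. Since $\|Nj_i\|\le\lambda m_i^{q-1}$, we have $\|g_N\|_{L^p}\le\lambda r^{q-1}=\kappa$. Along a further subsequence, $g_N$ converges weakly in $L^p$ (in $L^2$ if $p=\infty$) to some $g$ with $\|g\|_{L^p}\le\kappa$. For every smooth real function $\chi$ with compact support in $(0,1)$,

$$\int_0^1\chi''u_N=\sum_i\chi(t_i)j_i=\int_0^1\chi g_N+O(1/N).$$

Hence $u''=g$. The last claim is the case $q=1$ with $r$ large. $\square$

When compactness is available from the start, the scalar product is not needed and the constant remains the same.

**Theorem 4.4.** *Let $f$ be a proper lower semicontinuous convex function on a Banach space $X$. Assume that the sets $\{x:f(x)\le\alpha,\ \|x\|\le\alpha\}$ are compact for all $\alpha$. Then the conclusion of Theorem 4.1 holds for $\Gamma=\partial f$.*

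**Proof.** i) Put $\rho=\max\{\|a_0\|,\|a_1\|\}+E/r$ and $\rho^*=\max\{\|a_0^*\|,\|a_1^*\|\}+r$. Fix

$$\alpha>\max\{\rho,\ f(a_1),\ f(a_0)+2\rho\rho^*\},$$

and let $C$ be the corresponding compact convex set. Let $g$ be equal to $f$ on $C$ and to $+\infty$ elsewhere. Since $a_0,a_1\in C$, we have $a_0^*\in\partial g(a_0)$ and $a_1^*\in\partial g(a_1)$.

ii) Given $x=(x_1,\dots,x_{N-1})\in C^{N-1}$, put $x_0=a_0$ and $x_N=a_1$. Let $T_i(x)$ be the set of minimizers of

$$y\mapsto g(y)-\langle a^*_{t_i},y\rangle+r\Big\|y-\frac{x_{i-1}+x_{i+1}}2\Big\|.$$

The mapping $\prod_iT_i$ from $C^{N-1}$ into itself has nonempty convex values and a closed graph. By the Kakutani–Fan–Glicksberg theorem [6], it has a fixed point $x$.

Let $u_N$ be the piecewise affine curve with $u_N(t_i)=x_i$. The jumps of its derivative are $j_i=N(x_{i+1}-2x_i+x_{i-1})$. The sum rule for subdifferentials provides $z_i\in X^*$ with

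$$a^*_{t_i}+z_i\in\partial g(x_i),\qquad\|z_i\|\le r,\qquad\langle z_i,j_i\rangle=r\|j_i\|.$$

Lemma 3.1, applied to $\partial g$, gives $K(u_N)\le E/r$.

iii) By (1), $\|x_i\|\le\rho<\alpha$. Also $f(x_i)\le f(a_0)+\langle a^*_{t_i}+z_i,x_i-a_0\rangle<\alpha$. So, whenever $f(y)<\infty$, the point $x_i+s(y-x_i)$ belongs to $C$ for small $s>0$. By convexity, $\partial g(x_i)=\partial f(x_i)$, and (3) holds for $\Gamma=\partial f$.

The curves $u_N$ lie in $C$ and are uniformly Lipschitz by (1). Ascoli's theorem and (8) complete the proof. $\square$

We now compare these results with the earlier ones.

i) Rockafellar [16] proved that the domain of a maximal monotone mapping on a reflexive space is virtually convex: compact subsets of its convex hull can be moved into it by small continuous displacements. In a Hilbert space, $t\mapsto(I+\lambda\Gamma)^{-1}(a_t+\lambda a_t^*)$ is a Lipschitz solution of (P). Veselý [17] proved that the domain of a subdifferential on any Banach space is pathwise connected. These results give no bound on the variation of the velocity.

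ii) The pair $(a_t,a_t^*)$ belongs to the enlargement of $\Gamma$ with parameter $t(1-t)E$. The Brøndsted–Rockafellar theorem [3], in its version for monotone mappings [4], therefore gives for each separate $t$ a point $x$ with

$$\operatorname{dist}(a_t^*,\Gamma(x))\le r,\qquad\|x-a_t\|\le t(1-t)E/r.$$

By (1), Theorem 4.1 contains this estimate. It shows that the points can be selected along one curve in such a way that the same constant bounds the mass of the second derivative.

iii) Barbu [1] and Brézis [2] solved $u''\in\Gamma(u)$ with prescribed ends in the domain. Their solution is of class $W^{2,2}$ and lies in the domain for almost every $t$. This corresponds to the case $q=2$ of Theorem 4.3, in which the weights are constant. Lemma 3.1 is a discrete form of their energy estimate, and difference inclusions with given weights go back to Moroşanu [13]. The new steps are to let the weights depend on the solution and concentrate into a measure, and to pass to the limit by Lemma 3.3. Theorem 5.2 below shows that no $W^{2,2}$ curve can solve (P) in general.

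## 5. Corners of the domains

The constant in (9) cannot be lowered. Take $\Gamma=\partial|\cdot|$ on $\mathbb R$, $a_0=a_0^*=-1$, $a_1=a_1^*=1$ and $0<r<1$. The condition $d_u\le r$ forces $u=0$ on $[r/2,1-r/2]$. Hence $K(u)\ge4/r=E/r$.

That example concerns only the speed of the curve. The next proposition concerns its shape: every graph of finite bending can be the only admissible route.

**Proposition 5.1.** *Let $w$ be a curve in a Hilbert space $H_0$ with $w(0)=w(1)=0$ and $K(w)<\infty$, and let $0<r<R$. There are a lower semicontinuous convex function $f$ on $\mathbb R\times H_0$ and subgradients $a_0^*,a_1^*$ at $a_0=(0,0)$, $a_1=(1,0)$ with the following properties: $E=RK(w)$, and every curve $u$ from $a_0$ to $a_1$ with $d_u\le r$ has the graph of $w$ as its image.*

**Proof.** Let $V(s)$ be the variation of $w'_+$ on $[0,s]$ and let $c(s)=\int_0^sV$. For $\|e\|\le1$ the function $V-\langle e,w'_+\rangle$ is nondecreasing, so $c-\langle e,w\rangle$ is convex. For $s\in[0,1]$ put

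$$f(s,y)=R\big(c(s)+\|y-w(s)\|\big)=R\sup_{\|e\|\le1}\big[\langle e,y\rangle+c(s)-\langle e,w(s)\rangle\big],$$

and put $f=+\infty$ elsewhere. This function is convex and lower semicontinuous. Since $0\le V\le K(w)$, we may take $a_0^*=(0,0)$ and $a_1^*=(RK(w),0)$.

If $y\ne w(s)$, the second component of any subgradient at $(s,y)$ has norm $R$, while that of $a_t^*$ is zero. So a curve with $d_u\le r$ stays in the graph of $w$. By continuity, it covers this graph. $\square$

We now superpose infinitely many such constraints, with $R$ tending to infinity. A point of the domain has to obey all but finitely many of them.

**Theorem 5.2 (Corners of the domain).** *Let $X$ be an infinite dimensional separable Banach space. There is a proper convex function $f$ on $X$, with compact sublevel sets, such that $D=\operatorname{dom}(\partial f)$ is dense in $X$ and has the following properties. For a $C^1$ curve $u$, put*

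$$A(u)=\{t\in(0,1):u(t)\in D,\ u'(t)\ne0\}.$$

1. *$A(u)$ is meagre. In particular, every $C^1$ curve contained in $D$ is constant.*
2. *If $u$ is of class $C^{2,\alpha}$ for some $\alpha\in(0,1]$, then $A(u)$ has measure zero.*

**Proof.** i) *An auxiliary function.* Let $b_l(s)\in\{0,1\}$ be the parity of $\lfloor2^ls\rfloor$, that is, the $l$-th binary digit of $s$. Put

$$h(s)=\sum_{k\ge1}2^{-k}b_{k^2}(s).$$

We claim that $h$ is not Hölder continuous on any measurable set $B$ of positive measure. Indeed, $B$ fills more than half of some dyadic interval. For large $k$, changing the digit of rank $k^2$ is a measure preserving involution of this interval. So there are $s,s'\in B$ with $|s-s'|=2^{-k^2}$ and $|h(s)-h(s')|=2^{-k}$, which proves the claim.

Define $\Phi\in C^{1,1}(\mathbb R)$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(s)=e^{-s^2}h(s)$ almost everywhere. This function is nonnegative, convex and Lipschitz.

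ii) *The function $f$.* By Markushevich's theorem [8, Section 1.f], there is a biorthogonal system $(e_n,e_n^*)_{n\ge1}$ such that $\|e_n\|=1$, the $e_n$ span a dense subspace and the $e_n^*$ separate the points of $X$. Consider the countably many functions

$$x\mapsto|\langle e_k^*,x\rangle-s|,\qquad x\mapsto\Phi(\langle e_k^*,x\rangle)\qquad(k\ge1,\ s\in\mathbb Q).$$

Arrange them in a sequence $\{\varphi_n\}$ in which each of them occurs infinitely often. Choose $\varepsilon_n>0$ so small that $\psi_n=\varepsilon_n\varphi_n$ is $4^{-n}$-Lipschitz and $\psi_n(0)\le4^{-n}$. Put $\rho_n=e_n^*-\psi_n$ and

$$f=\sum_{n\ge1}n\big(|\rho_n|+\psi_n\big)=\sum_{n\ge1}n\max\{e_n^*,\ 2\psi_n-e_n^*\}.$$

Each term is nonnegative, convex and continuous. Hence $f$ is convex and lower semicontinuous.

Moreover $\sum n|\langle e_n^*,x\rangle|\le f(x)$. So, if $f(x)\le\beta$, then $x=\sum\langle e_n^*,x\rangle e_n$, $\|x\|\le\beta$, and the remainder of rank $m$ of this series has norm at most $\beta/m$. The sublevel sets are therefore compact.

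iii) *The domain.* We show that $D$ is the union of the closed sets

$$M_m=\{x:\rho_n(x)=0\ \ \forall\,n>m\}.$$

The continuous convex function $\sum_{n\le m}n(|\rho_n|+\psi_n)+\sum_{n>m}n\psi_n$ lies below $f$ and agrees with it on $M_m$. Its subgradients at points of $M_m$ are subgradients of $f$. Hence $M_m\subset D$.

Conversely, let $x^*\in\partial f(x)$ and suppose that $\sigma=|\rho_k(x)|>0$. Put $y=x-\rho_k(x)e_k$. Then $\|y-x\|=\sigma$ and $|\rho_k(y)|\le4^{-k}\sigma$. From $x$ to $y$, each $\psi_n$, and each $\rho_n$ with $n\ne k$, changes by at most $4^{-n}\sigma$. Consequently

$$-\|x^*\|\sigma\le f(y)-f(x)\le-k\sigma+2\sigma\sum_nn4^{-n}\le-(k-1)\sigma.$$

Thus $k\le\|x^*\|+1$, and $x$ belongs to some $M_m$.

iv) *Density.* Let $b$ be in the span of $e_1,\dots,e_l$ and let $m\ge l$. The map $x\mapsto b+\sum_{n>m}\psi_n(x)e_n$ is $4^{-m}$-Lipschitz. Its fixed point $x$ belongs to $M_m$ and satisfies

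$$\|x-b\|\le4^{-m}\big(1+\|b\|+\|x-b\|\big).$$

Letting $m\to\infty$, we see that $b$ is in the closure of $D$. So $D$ is dense and $f$ is proper.

v) *Proof of 1.* Let $u$ be of class $C^1$ and let $\Omega=\{t\in(0,1):u'(t)\ne0\}$. Suppose that some open interval $I\subset\Omega$ satisfies $u(I)\subset M_m$. After shrinking $I$, we find $k$ such that $g=\langle e_k^*,u\rangle$ has a nonvanishing derivative on $I$. Pick $t_0\in I$ such that $s=g(t_0)$ is rational, and $n>m$ such that $\varphi_n=|e_k^*-s|$. Then

$$\langle e_n^*,u(t)\rangle=\varepsilon_n|g(t)-s|\qquad\forall\,t\in I.$$

The left side is differentiable at $t_0$ and the right side is not, a contradiction. So the relatively closed subsets $\Omega\cap u^{-1}(M_m)$ of $\Omega$ are nowhere dense, and $A(u)$ is meagre. If $u$ lies in $D$, then $A(u)=\Omega$, and Baire's theorem gives $\Omega=\emptyset$.

vi) *Proof of 2.* Suppose that $u$ is of class $C^{2,\alpha}$ and that $A(u)$ has positive measure. There are $k$, $m$ and a compact interval $I$ such that $g=\langle e_k^*,u\rangle$ has a nonvanishing derivative on $I$ and $I\cap u^{-1}(M_m)$ has positive measure. The image $B$ of this set by $g$ also has positive measure.

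Take $n>m$ with $\varphi_n=\Phi\circ e_k^*$. On $B$, the function $\Phi$ agrees with $\Theta=\varepsilon_n^{-1}\langle e_n^*,u\circ g^{-1}\rangle$, which is of class $C^{2,\alpha}$ on $g(I)$. The first derivatives, and then the second derivatives, agree almost everywhere on $B$. So $h(s)=e^{s^2}\Theta''(s)$ on a set of positive measure, in contradiction with i). $\square$

The set $D$ contains no nontrivial segment, so it is not almost convex. Yet Theorem 4.4 applies to $f$, and any two points of $D$ are joined in $D$ by curves of arbitrarily small bending. By assertion 1, such a curve has a corner in every open interval on which it is not constant. Taking $X=\ell^2$, we also see that in Theorem 4.3 "almost every" cannot be replaced by "every", nor $C^{1,1}$ by $C^{2,\alpha}$.

Nonconvex domains of subdifferentials in $\mathbb R^n$ are studied in [12]; there the defects are confined to the relative boundary. The closest infinite dimensional example known to us is due to Martín [9]. He constructs a nonreflexive space in which no functional strictly between two linearly independent norm-attaining functionals attains its norm. The idea of recording countably many test functions in remote coordinates comes from Read [14], on whose work that example builds. Theorem 5.2 includes Hilbert space and excludes all smooth arcs.

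## 6. Approximate solutions of monotone problems

Let $\Gamma$ be maximal monotone on $H$ and put

$$S_\varepsilon=\{x:\operatorname{dist}(0,\Gamma(x))\le\varepsilon\}.$$

If $\Gamma$ is the sum of a continuous monotone map on $H$ and the normal cone to a nonempty closed convex set, $S_\varepsilon$ consists of approximate solutions of a variational inequality. If $\Gamma=I-T$ with $T:H\to H$ nonexpansive, it is the set of $\varepsilon$-fixed points of $T$. The set $S_0$ is convex. The following statement replaces convexity when $\varepsilon>0$, with a bound which depends neither on $\Gamma$ nor on the dimension.

**Corollary 6.1.** *Let $\varepsilon,\lambda>0$. Any two points $a_0,a_1\in S_\varepsilon$ are joined in $S_{(1+\lambda)\varepsilon}$ by a curve $u$ with $K(u)\le2\|a_1-a_0\|/\lambda$. If $a_0\ne a_1$ and $\lambda>2$, its total curvature is at most $2/(\lambda-2)$.*

**Proof.** By Lemma 2.1, we may choose $a_0^*$ and $a_1^*$ of norm at most $\varepsilon$. Then $\|a_t^*\|\le\varepsilon$ and $E\le2\varepsilon\|v\|$. Apply Theorem 4.1 with $r=\lambda\varepsilon$, and then (2). $\square$

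We leave two questions open. We do not know whether Theorem 4.4 remains true without its compactness assumption. Nor do we know whether Theorem 4.1 has an analogue for simplices of dimension at least two, with delta-convex mappings in place of curves of finite bending.
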